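# Cycle inequalities for stable multi-sets: a proof by rounding down

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koster and Zymolka showed that the cycle inequalities for stable multi-sets can be separated in polynomial time at any rational point of the linear relaxation. We give a short, self-contained proof from one observation: after an integer translation, the inequality of an odd-valued odd cycle is the usual odd cycle inequality for stable sets. If a point of the relaxation violates the inequality, the translation vector is the integer part of that point on the cycle. One rounding step therefore removes the edge bounds from the problem.

The same observation gives a short proof of their characterization of facet defining cycle inequalities on a cycle with chords. It also shows that the inequality found by our algorithm defines a facet for the subgraph induced by its cycle.

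**Keywords:** stable multi-sets, cycle inequalities, separation, polyhedral combinatorics
**Mathematics Subject Classification:** 90C57, 90C10, 90C27

In this paper, we revisit the two theorems of Koster and Zymolka [9] on cycle inequalities. The main one, Theorem 3.14 of [9], answers a question from [8] by separating these inequalities in polynomial time. The other, Theorem 3.10 of [9], determines when a chord leaves a cycle inequality facet defining. We derive both, in full generality, from one lemma. No result from the literature is used in the proofs.

Section 1 reviews the known proofs and compares them with ours, and Section 2 fixes the notation. Section 3 contains the lemma, the separation theorem, and the results on facets. Section 4 closes with some remarks.

## 1 Stable multi-sets

A stable multi-set assigns non-negative integers to the vertices of a graph, subject to a bound on each vertex and on the sum over each edge. The notion was introduced in [8], and is also known as a $b$-stable set [5]. If all bounds are 1, we obtain stable sets.

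### 1.1 Separation by parity constrained paths

For stable sets, odd cycle inequalities are separated by shortest paths in a doubled graph, see Grötschel, Lovász, and Schrijver [6]. For stable multi-sets, a second parity appears: both the length of the cycle and the sum of its edge bounds have to be odd.

Cheng and de Vries [2] record both parities in an auxiliary graph. Koster and Zymolka [9] weight the edges by their slacks and record only the parity of the bounds. They recover the other parity by a lemma on even cycles and a decomposition of closed walks.

The latter argument is an instance of the method of Gerards and Schrijver [4] and of Caprara and Fischetti [1], which is the simplest earlier route known to us. It reduces separation to finding a cheapest cycle with an odd number of odd bounds. Such a cycle can be found in a doubled graph or from shortest path trees, see Iwata and Yamaguchi [7].

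### 1.2 Separation by rounding

We show that the second parity need not be recorded at all. Every edge of a violated cycle satisfies $\beta_{vw}=\lfloor x_v\rfloor+\lfloor x_w\rfloor+1$, and on the subgraph of these edges the two parities coincide. Our proof thus needs no slack weights, no doubled or signed graph, and no lemma on odd-valued even cycles. What remains is a one-line recursion for heaviest walks and the familiar splitting of an odd closed walk at a repeated vertex. The earlier separation proofs are not long either. The gain lies in having fewer ingredients, and in the facet results following from the same lemma.

Integer translations are a known tool for these systems. Fiorini, Joret, Weltge, and Yuditsky [3, Section 3.4] translate at an optimal vertex of the relaxation to reduce optimization to a stable set problem. To our knowledge, a reduction to unit bounds also underlies the work of Gijswijt and Schrijver [5]. The estimate (3) below is essentially the one by which Lovász and Schrijver [10] derive an odd cycle inequality from a single variable. We have not seen the resulting reduction of the separation problem, Proposition 3.2, stated before.

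## 2 Definitions and preliminaries

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Let $\alpha_v$ for $v\in V$ and $\beta_{vw}$ for $vw\in E$ be positive integers. The linear relaxation is

$$T_{LP}=\{x\in\mathbb R^V \mid 0\le x_v\le\alpha_v\ \ \forall v\in V,\quad x_v+x_w\le\beta_{vw}\ \ \forall vw\in E\}.$$

Its integer points are the *stable multi-sets*, and $T_{IP}(G)$ is their convex hull. This polytope has dimension $n$, since it contains $0$ and all unit vectors.

For $S\subseteq V$, we write $x(S)=\sum_{v\in S}x_v$, and $e^S$ is the characteristic vector of $S$. Cycles have no repeated vertices. A cycle has vertex set $C$ and edge set $E_C$, and $\beta(C)$ is the sum of its edge bounds. It is *odd* if $|C|$ is odd, and *odd-valued* if $\beta(C)$ is odd. Adding its edge inequalities, halving, and rounding down gives the *cycle inequality*

$$x(C)\le\left\lfloor\tfrac12\beta(C)\right\rfloor, \tag{1}$$

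which is valid for $T_{IP}(G)$. The problem solved in [9] is the following.

**Cycle separation**
*Instance:* $G$, $\alpha$, $\beta$, and a rational point $x\in T_{LP}$.
*Task:* Find an odd-valued odd cycle for which $x$ violates (1), or report that there is none.

## 3 Polyhedral results

Section 3.1 introduces the translation, Section 3.2 applies it to separation, and Section 3.3 applies it to facets.

### 3.1 Translation of a cycle

**Lemma 3.1** *Let $C$ be an odd-valued cycle with $2k+1$ vertices.*

*(i) There is a unique $a\in\mathbb Z^C$ with*

$$a_v+a_w=\beta_{vw}-1\qquad\text{for all } vw\in E_C. \tag{2}$$

*The substitution $y=x-a$ turns the edge inequalities of $C$ into $y_v+y_w\le1$, and turns (1) into $y(C)\le k$.*

*(ii) If $x\in T_{LP}$ violates (1), then $a_v<x_v<a_v+1$ for all $v\in C$.*

**Proof.** (i) Solve (2) edge by edge, starting at a vertex $v$. Since $C$ is odd, the last equation says that $2a_v$ is the alternating sum of the numbers $\beta_e-1$ around the cycle. This sum has the parity of $\beta(C)-|C|$, so it is even, and $a$ is integral and unique. Adding the equations (2) gives $\lfloor\frac12\beta(C)\rfloor=a(C)+k$. The claims on $y$ follow.

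(ii) The $2k$ vertices of $C\setminus\{v\}$ are paired by $k$ edges of $C$. Hence the inequalities $y_u+y_w\le 1$ on $E_C$ imply

$$y_v\ge y(C)-k\qquad\text{for all } v\in C. \tag{3}$$

If $y(C)>k$, then all $y_v$ are positive. Since $y_v+y_w\le1$ on $E_C$, they are also all smaller than 1. ■

### 3.2 Separation of cycle inequalities

The vector $a$ depends on the cycle, but for every violated cycle it agrees with $\lfloor x\rfloor$. One translation therefore serves all violated cycles at once. Given $x\in T_{LP}$, put $y=x-\lfloor x\rfloor$, and let $G_x$ be the subgraph of $G$ with vertex set $V$ and edge set

$$\{vw\in E\mid \beta_{vw}=\lfloor x_v\rfloor+\lfloor x_w\rfloor+1\}.$$

Note that $y_v+y_w\le1$ for every edge $vw$ of $G_x$.

**Proposition 3.2** *Let $x\in T_{LP}$, and let $C$ be a cycle of $G$ with $2k+1$ vertices. Then $C$ is odd-valued and $x$ violates (1) if and only if $C$ is a cycle of $G_x$ and $y(C)>k$.*

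**Proof.** If $C$ is odd-valued and (1) is violated, then $a=\lfloor x\rfloor$ on $C$ by Lemma 3.1(ii). So $C$ is a cycle of $G_x$, and $y(C)>k$ by Lemma 3.1(i).

Conversely, if $C$ is a cycle of $G_x$, then $\lfloor x\rfloor$ solves (2). Adding these equations shows that $\beta(C)$ is odd, and Lemma 3.1(i) applies with $a=\lfloor x\rfloor$. ■

The bounds have now disappeared, and the main theorem follows.

**Theorem 3.3** *Cycle separation can be solved in polynomial time. If $x$ violates (1) for some odd-valued odd cycle, such a cycle with the fewest vertices can be found.*

**Proof.** Give a walk $u_0,u_1,\dots,u_\ell$ in $G_x$ the weight $y_{u_1}+\dots+y_{u_\ell}$. Call a closed walk *heavy* if it has odd length $2k+1$ and weight greater than $k$. By Proposition 3.2, we seek a heavy cycle.

A shortest heavy walk is a cycle. Otherwise it splits at a repeated vertex into two shorter closed walks, one of which has even length $2p$. That one has weight at most $p$, as its vertices can be paired along $p$ edges. The other has length $2(k-p)+1$ and weight greater than $k-p$, so it is heavy, a contradiction.

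It thus suffices to find a shortest heavy walk of length at most $n$. The maximum weight $f_\ell(r,v)$ of a walk of length $\ell$ from $r$ to $v$ satisfies

$$f_\ell(r,v)=y_v+\max\{f_{\ell-1}(r,u)\mid uv \text{ is an edge of } G_x\},$$

where $f_0(r,r)=0$, $f_0(r,v)=-\infty$ for $v\ne r$, and $\max\emptyset=-\infty$. Compute these values for $\ell\le n$. Take the least $k$ with $f_{2k+1}(r,r)>k$ for some $r$, and trace back the walk. If there is no such $k$, there is no heavy cycle.

This takes $\mathcal O(n^2(n+m))$ operations on sums of at most $n$ components of $y$, and hence polynomial time. ■

### 3.3 Facets and chords

Let $C=\{v_1,\dots,v_{2k+1}\}$ be an odd cycle, numbered consecutively with indices modulo $2k+1$. We consider graphs $G=(C,E)$ with $E_C\subseteq E$, and call the edges in $E\setminus E_C$ *chords*. After translation, the argument is the classical one for stable sets, cf. Padberg [11].

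**Theorem 3.4** *For such a graph, (1) defines a facet of $T_{IP}(G)$ if and only if $\beta(C)$ is odd and the vector $a$ of Lemma 3.1 satisfies*

$$0\le a_v<\alpha_v\ \text{ for all } v\in C,\qquad \beta_{vw}\ge a_v+a_w+2\ \text{ for all chords } vw. \tag{4}$$

**Proof.** A facet arises if and only if $2k+1$ affinely independent stable multi-sets satisfy (1) with equality. If $\beta(C)$ is even, equality forces $x_v+x_w=\beta_{vw}$ on all of $E_C$. On an odd cycle these equations have only one solution, so there is no facet.

Let $\beta(C)$ be odd, and let $x$ be a stable multi-set satisfying (1) with equality. Then $y=x-a$ is integral with $y(C)=k$, and $y\ge0$ by (3). So $y$ is the characteristic vector of a stable set of size $k$ in the cycle. Such a set meets all edges of $E_C$ but one, and is determined by that edge. The set missing $v_iv_{i+1}$ is

$$S_i=\{v_{i+2},v_{i+4},\dots,v_{i+2k}\}.$$

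The $2k+1$ vectors $e^{S_i}$ are affinely independent, because $1-y_{v_i}-y_{v_{i+1}}$ equals 1 at $e^{S_i}$ and 0 at the others. Hence (1) defines a facet if and only if all points $a+e^{S_i}$ are stable multi-sets.

These points satisfy the edge inequalities of $C$ by (2). Every vertex lies in some $S_i$ and outside another, so the vertex bounds amount to the first part of (4).

The ends of a chord lie in a common $S_i$. Indeed, we may number the cycle so that the chord is $v_1v_j$ with $j$ even and $4\le j\le 2k$, and then $S_2$ contains both ends. So the chord bounds amount to the second part of (4). ■

We next express (4) in the terms of [9]. For $v\in C$, let $\mu_v$ be the sum of the bounds of the $k$ cycle edges that pair the vertices of $C\setminus\{v\}$. For a chord $vw$, let $e_1,\dots,e_{2p+1}$ be the edges of the odd path from $v$ to $w$ along the cycle, and put

$$\delta_{vw}=\beta_{e_1}-\beta_{e_2}+\dots+\beta_{e_{2p+1}}.$$

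**Corollary 3.5** *Let $G=(C,E)$ be as above. Assume that $\max\{\alpha_v,\alpha_w\}\le\beta_{vw}$ for all $vw\in E_C$, which is part of the standing assumption of [9]. Then (1) defines a facet of $T_{IP}(G)$ if and only if*

*(i) $\beta(C)$ is odd,*

*(ii) $\alpha_v+\mu_v>\lfloor\frac12\beta(C)\rfloor$ for all $v\in C$, and*

*(iii) $\beta_{vw}\ge\delta_{vw}+1$ for all chords $vw$.*

**Proof.** By Theorem 3.4, we may assume that $\beta(C)$ is odd. From (2) we get

$$\mu_v=a(C)-a_v+k=\left\lfloor\tfrac12\beta(C)\right\rfloor-a_v,\qquad \delta_{vw}=a_v+a_w+1.$$

So (ii) says that $a_v<\alpha_v$ for all $v$, and (iii) is the second part of (4). Finally, (ii) implies $a_v=\beta_{vw}-1-a_w\ge\beta_{vw}-\alpha_w\ge0$ for $vw\in E_C$. ■

With no chord, one chord, or several chords, this gives Proposition 3.9, Theorem 3.10, and Corollary 3.11 of [9], respectively. Returning to arbitrary graphs, we can combine the two theorems.

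**Corollary 3.6** *Let $x\in T_{LP}$. Among the odd-valued odd cycles for which $x$ violates (1), let $C$ have the fewest vertices. Then (1) defines a facet of $T_{IP}(G[C])$, where $G[C]$ is the subgraph induced by $C$.*

**Proof.** Lemma 3.1(ii) gives $a_v=\lfloor x_v\rfloor\ge0$ and $a_v<x_v\le\alpha_v$. For a chord $vw$, it gives $\beta_{vw}\ge x_v+x_w>a_v+a_w$.

Suppose that $\beta_{vw}=a_v+a_w+1$, so that the chord belongs to $G_x$. Replace the odd path from $v$ to $w$ by the chord. This deletes $2p\ge2$ vertices of total $y$-weight at most $p$. It leaves a shorter heavy cycle, which by Proposition 3.2 contradicts the choice of $C$. Hence (4) holds, and Theorem 3.4 applies. ■

## 4 Concluding remarks

The recursion in Theorem 3.3 was chosen for its short proof, and it is slower than the algorithm of [9]. Speed need not be lost, however. By Proposition 3.2, any exact separation routine for stable sets can be applied unchanged to $G_x$ and $y$. The routine of [6] then needs $n$ shortest path computations, as many as the algorithm of [9].

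The translation also explains the role of chords. A chord of translated bound 1 is an ordinary stable set edge and destroys the facet. A chord of translated bound at least 2 imposes no condition on $0/1$ vectors. Corollary 3.6 concerns only the subgraph induced by the cycle, and lifting may still be needed to obtain a facet for the whole graph.
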